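# Online Reinforcement Learning with Unknown Low-rank Factors Takes $S\sqrt A+A\sqrt S$ Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

An MDP with $S$ states and $A$ actions has only $O(S+A)$ parameters per step when its transition tensor has constant Tucker rank. We determine how many episodes are needed to learn such an MDP when the latent factors are unknown and satisfy no incoherence, conditioning, separation or reachability condition. Up to logarithms and polynomial factors in the rank, horizon and inverse accuracy, the answer is $S\sqrt A+A\sqrt S$. This is the order of the geometric mean of $S+A$ and $SA$. With a generative model, the answer is $S+A\sqrt S$. The lower bounds hold for block MDPs with three latent states, so the additive guarantees for context-lumpable bandits do not extend to MDPs. Our algorithm learns a few actions in full and tests whether their dynamics transfer to every other action.

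## 1 Introduction

Learning a tabular Markov decision process (MDP) takes a number of episodes proportional to $SA$. Latent structure offers the hope of replacing this product by a sum, and two lines of work achieve that. One uses a generative model and assumes incoherent, well-conditioned, low-rank $Q$ functions [2]. The other studies contextual bandits whose contexts fall into a few unknown blocks [5, 6].

Both leave online learning of MDPs open. Sam, Chen and Yu [2] ask for an extension to online interaction. Lu and Zhang [6] ask for an extension of their $\tilde O(\sqrt{(S+A)K})$ regret over $K$ rounds to transitions that depend on the state and action. When only low rank is assumed, we know of no upper bound below $SA$ and no lower bound above $S+A$, even for block MDPs.

We close this gap with an idea from the transfer learning paper [1]. If a target is a combination of sources with small coefficients, then accurate estimates of the sources give an accurate representation of the target. In [1], the sources are separate MDPs that are assumed to span the target. Here the sources and targets are *actions of the same MDP*, and the learner must test the spanning property. The cost of that test determines the minimax rate.

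**Our Contributions:** We prove matching upper and lower bounds in $S$ and $A$, both online and with a generative model. When $S=A=n$, the rate is $n^{3/2}$. When $S\gg A\gg1$, online learning is polynomially harder than learning with a generative model. Table 1 summarizes the results.

| | Access | Model | Sample complexity |
|---|---|---|---|
| Theorems 1, 2 | Online | Tucker rank $(d,d,d)$ | $\tilde\Theta(S\sqrt A+A\sqrt S)$ |
| Theorems 1, 2 | Generative | Tucker rank $(d,d,d)$ | $\tilde\Theta(S+A\sqrt S)$ |
| [7] | Online | Any MDP | $\tilde O(SA)$ |
| [2] | Generative | Low rank, incoherent, well-conditioned | $\tilde O(S+A)$ |
| [5] | Online | Context-lumpable bandit | $\tilde\Theta(S+A)$ |

*Table 1: Dependence on $S$ and $A$. Polynomial factors in rank, horizon and inverse accuracy are suppressed.*

## 2 Related Work

**RL with Matrix Estimation:** Anchor states and actions were used for $Q$ estimation in [3] and developed in [2, 4]. These methods, like the source phase of [1], need a simulator and spectral regularity conditions.

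**Block and Low Rank MDPs:** Representation learning methods [8, 9] pay a power of $A$ times the logarithm of the size of a function class. For unrestricted factors that logarithm is at least of order $S$, which gives $SA$ or more. The clustering methods in [10, 11] require identifiability and reachability conditions. Our outer loop alternates model fitting and policy-cover construction, as in [8]. It uses barycentric spanners [12], as in [9].

**Testing and Planted Models:** Learning in a $\chi^2$ norm before testing closeness comes from [13]. The $\sqrt S$ cost of uniformity testing is classical [14], and low-rank probability matrices are estimated in [15]. The fact that forests carry no information about a balanced planted partition is familiar from [16]; a related square-root threshold appears in bipartite block models [17]. Our lower bound must also handle a learner that chooses edges adaptively across many layers. The exponent $3/2$ occurs in tensor completion as a conjectured computational barrier [18]. Here it is information theoretic.

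## 3 Preliminaries

An episodic MDP has states $[S]$, actions $[A]$, horizon $H$, kernels $P_h(s'|s,a)$, and rewards in $[0,1]$ with means $r_h(s,a)$. The initial state is fixed; a random initial state can be modeled by one extra step. Let $V^\pi$ be the value of policy $\pi$, and let $\nu_h^\pi$ be its state distribution at step $h$. A policy is $\epsilon$-optimal if $V^\pi\ge V^*-\epsilon$.

An *online* learner observes whole episodes. A learner with a *generative model* may query any $(h,s,a)$ for a reward and a next state. The letters $C$ and $c$ denote sufficiently large and sufficiently small absolute constants, which may differ between uses.

### 3.1 The Tucker Rank of a Tensor

**Definition 1.** The Tucker rank of a three-way tensor is the triple of ranks of its three matrix unfoldings.

Each of these ranks is at most the product of the other two. Thus, as noted in [1], low rank in any two modes gives low rank in all three.

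### 3.2 Low Tucker Rank MDPs

**Assumption 1.** For every $h$, the tensor $P_h$ has Tucker rank at most $(d,d,d)$ and the matrix $r_h$ has rank at most $d$. The learner knows $d$ but none of the factors.

In a *block MDP*, the states at each step are partitioned into $k$ unknown blocks. The reward and the next block depend on the state only through its block. The next state is drawn from a distribution attached to its own block. Such an MDP satisfies Assumption 1 with $d=k^2$.

A weaker notion of lumpability lets the distribution within the next block depend on the current state and action. It permits no improvement over $SA$. The usual tree instance with one rewarding leaf-action pair (cf. [19]) has only two blocks per step: the ancestor of that leaf, and all other states.

## 4 Transfer-ability

The transfer-ability coefficient of [1] measures the size of the coefficients needed to express a target through its sources. The following form of the standard elliptical potential argument shows that a target with a large coefficient makes a useful new source.

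**Lemma 1.** *Let $x_1,\dots,x_n,x$ lie in a Euclidean space of dimension at most $k$, and let $\Lambda=\lambda I+\sum_i x_ix_i^\top$ with $\lambda>0$. At least one of the following holds:*

1. *$x=\sum_i w_ix_i+z$, with $\|w\|_2\le1$ and $\|z\|_2^2\le\lambda$;*
2. *$\det(\Lambda+xx^\top)>2\det\Lambda$.*

*Moreover, $1\le\det(\Lambda/\lambda)\le(1+n\max_i\|x_i\|_2^2/\lambda)^k$.*

*Proof.* Put $y=\Lambda^{-1}x$, $w_i=\langle x_i,y\rangle$ and $z=\lambda y$. Then $x=\sum_iw_ix_i+z$ and $\|w\|_2^2+\|z\|_2^2/\lambda=x^\top\Lambda^{-1}x$. If this quantity is at most 1, the first alternative holds. Otherwise, use $\det(\Lambda+xx^\top)=(1+x^\top\Lambda^{-1}x)\det\Lambda$. The last claim follows by bounding each eigenvalue. ∎

Hence only $\tilde O(d)$ actions per step need to be learned in full. The difficulty is finding them.

### 4.1 Information Theoretic Lower Bound

**Theorem 1.** *Let $S\ge16$, $A\ge2$, $d\ge3$ and $H\ge\log_2S$. Suppose a learner returns a $1/4$-optimal policy with probability at least $0.9$ on every MDP satisfying Assumption 1.*

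1. *If it is online, its budget is at least $c(S\sqrt A+A\sqrt S)/\log^2S$ episodes.*
2. *If it has a generative model, its budget is at least $c(S+A\sqrt S)/\log S$ queries.*

*Both statements hold even for block MDPs with three blocks per step.*

**Corollary 1.** *If also $A\ge C\log^3S$ and $K\le c(S\sqrt A+A\sqrt S)/\log^2S$, every online learner has expected regret at least $K/2$ over $K$ episodes on one of these MDPs.*

In particular, no regret bound $\tilde O(\mathrm{poly}(d,H)\sqrt{(S+A)K})$ can hold for all $K$.

The construction hides a set of live states that roughly halves at each step. A live state leads to the next live set if the learner plays the correct one of two special actions. Averaged over the hidden labels, a special action looks like any other. The learner obtains almost no information until its special transitions form a cycle, and we show that this takes many episodes. Appendix A contains the proof.

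## 5 Algorithm

Fix a target accuracy $\epsilon$ and failure probability $\delta$, both in $(0,1/2)$. Let $\iota=C\log(SAHd/(\epsilon\delta))$.

We first describe how to learn one step $h$ from episodes whose step-$h$ state has law $\nu$. From each transition, record the next state with probability $1/2$. Otherwise, record a Bernoulli bit whose mean is the observed reward. There are $S+2$ possible outcomes.

Let $T_a(s,o)$ be the probability of outcome $o$ from $(s,a)$, and write $T_a(s)$ for row $s$. By Assumption 1, each matrix $T_a$ has rank at most $d+2\le3d$. The span of $\{T_a\}_{a\in[A]}$ has dimension at most $2d+1\le3d$.

For an accuracy $\eta\in(0,1/2]$, set
$$m=\lceil3d\iota\rceil,\qquad B=27dm^2,\qquad N=\Big\lceil\frac{Cdm^2S\iota}{\eta^3}\Big\rceil,\qquad R=\Big\lceil\frac{CSB}{\eta^4M^2}\Big\rceil .$$
Here $M=\lfloor\sqrt{\min(S,A)}\rfloor$ online, and $M=\lfloor\sqrt S\rfloor$ with a generative model. For distributions $\rho$ on states and $q$ on outcomes, define
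$$\langle u,v\rangle_q=\sum_o\frac{u(o)v(o)}{q(o)},\qquad \|X\|_{\rho,q}^2=\mathbb E_{s\sim\rho}\|X(s)\|_q^2,$$
$$\operatorname{dist}(X,Y)=\mathbb E_{s\sim\rho}\min\{1,\|X(s)-Y(s)\|_1\}.$$

**Algorithm 1: Learning One Step**

1. Estimate $\nu$ by the empirical distribution $\hat\nu$ of $\lceil S\iota/\eta\rceil$ episodes. Let $\rho$ be $\hat\nu$ conditioned on $\{s:\hat\nu(s)\ge\eta/S\}$. Set $J=\{1\}$.

2. **Source phase.**
   - For each $j\in J$, draw $N$ pairs $s\sim\rho$, $o\sim T_j(s)$. Let $\hat q_j$ be the empirical law of $o$.
   - Set $q=\frac1{2(S+2)}+\frac1{2|J|}\sum_{j\in J}\hat q_j$.
   - For each $j\in J$, average $e_se_o^\top/\sqrt{\rho(s)q(o)}$ over $N$ fresh pairs. Take the best rank-$3d$ approximation, and multiply entry $(s,o)$ by $\sqrt{q(o)/\rho(s)}$ to obtain $\hat T_j$.
   - For $w\in\mathbb R^J$, write $\hat T_w=\sum_jw_j\hat T_j$.

3. **Target phase.** Let $\mathcal N$ be a minimal $\eta/(60\sqrt B)$-net of the unit ball of $\mathbb R^J$, contained in that ball. For every action $a$, run $\lceil Cm\iota\rceil$ independent trials:
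   - Draw $s_1,\dots,s_R\sim\rho$ independently.
   - Let $Y_i,Y_i'$ be independent empirical distributions, each of $M$ draws from $T_a(s_i)$.
   - For every $w\in\mathcal N$, compute
   $$Z(w)=\frac1R\sum_{i=1}^R\big\langle Y_i-\hat T_w(s_i),\,Y_i'-\hat T_w(s_i)\big\rangle_q .$$

   Accept $(a,w)$ if $Z(w)\le\eta^2/8$ in a majority of the trials.

4. If some action has no accepted $w$, add one such action to $J$ and return to line 2.

5. Choose an accepted $w_a$ for each $a$. Return any $(\tilde P_h,\tilde r_h)$ satisfying Assumption 1 whose outcome matrices obey $\operatorname{dist}(\tilde T_a,\hat T_{w_a})\le\eta$ for all $a$.

An online learner cannot choose its state. It therefore lists all requests of a batch in advance and serves each one when that state appears. The entire target phase is one batch. If a batch exceeds the budget of Lemma 4, if $|J|>m$, or if line 5 is infeasible, the algorithm returns an arbitrary model satisfying Assumption 1.

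The choice of $M$ explains the rate. The test needs $RM^2\gtrsim S$, so testing all actions takes about $ARM\approx SA/M$ samples. Waiting for $M$ visits to each state takes about $SM$ episodes.

For the outer loop, set
$$t_{\max}=\lceil dH\iota\rceil,\qquad n_0=1+dHt_{\max},\qquad \zeta=\frac{\epsilon}{40dH^3n_0},\qquad \eta=\frac{\zeta}{52d}.$$
Any finite set of vectors of rank at most $k$ contains a *barycentric spanner* [12]: at most $k$ members that express every member with coefficients in $[-1,1]$.

**Algorithm 2: Exploration**

1. Let $\Pi_1$ contain one arbitrary policy.
2. For $t=1,\dots,t_{\max}$:
   - For each $h$, run Algorithm 1, reaching step $h$ with a uniformly random policy from $\Pi_t$. Combine the results into an estimated MDP.
   - Compute an optimal policy $\hat\pi_t$ of the estimated MDP.
   - For each $h$, compute a barycentric spanner of its state distributions $\tilde\nu_h^\pi$ over deterministic policies. Add the corresponding policies to $\Pi_t$ to form $\Pi_{t+1}$.
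3. Evaluate each $\hat\pi_t$ on $\lceil H^2\iota/\epsilon^2\rceil$ episodes, and return the empirically best one.

## 6 Theoretical Results

**Theorem 2.** *Under Assumption 1, Algorithm 2 returns an $\epsilon$-optimal policy with probability at least $1-\delta$. Online, it uses*
$$\tilde O\big(\mathrm{poly}(d,H)\,\epsilon^{-4}\,(S\sqrt A+A\sqrt S)\big)$$
*episodes. With a generative model, it uses $\tilde O(\mathrm{poly}(d,H)\,\epsilon^{-4}(S+A\sqrt S))$ queries.*

The proof is in Appendix B. Actions that transfer with small coefficients pass the test, so Lemma 1 bounds the number of sources. The same lemma, applied to state distributions, bounds the number of exploration rounds.

**Comparison with [2]:** The additive bound of [2] assumes incoherent, well-conditioned $Q$ functions, and our hard instances violate that assumption. Theorem 1 shows that some such condition is necessary for an additive bound, even with a generative model and a single initial state.

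### 6.1 Discussion of Optimality

The hard instances have constant rank and logarithmic horizon. Theorems 1 and 2 therefore determine the dependence on $S$ and $A$, up to logarithms, for every ratio of the two. We do not claim optimal dependence on $d$, $H$ or $\epsilon$. Theorem 2 improves on the tabular bound when $\min(S,A)$ exceeds a polynomial in $d$, $H$, $1/\epsilon$ and $\iota$. The guarantee is statistical: lines 3 and 5 of Algorithm 1 use exhaustive search.

## 7 Conclusion

With unknown factors and no regularity conditions, low Tucker rank reduces the online sample complexity from $SA$ to $S\sqrt A+A\sqrt S$. The remaining cost comes from checking that no action has dynamics outside the span of those already learned. A polynomial-time algorithm, the sharp dependence on $\epsilon$, and the rate for Tucker rank $(S,d,A)$ are not resolved here.

## Appendix A: Omitted Proofs for the Lower Bound

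### A.1 Construction

Let $L=\lfloor\log_2S\rfloor-2$, and number the steps from $0$. For $1\le h\le L$, give each vertex $(h,s)$ an independent label. The label equals $1$ or $2$ with probability $2^{-h}$ each, and equals $0$ otherwise. Denote this prior by $\mu$. A vertex is *live* if its label is nonzero, and *dead* otherwise. Every vertex at level 1 is live.

Independently for each $h$, draw a uniform ordered pair $\kappa_h=(\kappa_h^1,\kappa_h^2)$ of distinct *special* actions. The dynamics are as follows.

- At step $1\le h<L$, action $\kappa_h^i$ sends a state with label $i$ to a uniform live state of level $h+1$. It sends every other state to a uniform dead state. If the required set is empty, the next state is uniform on $[S]$.
- Every other transition is uniform on $[S]$.
- The only reward is 1, for playing $\kappa_L^1$ at a live state of step $L$. We call this a *hit*.

This is a block MDP with three blocks and Tucker rank at most $(2,3,3)$. Since $8\le S2^{1-L}<16$, every level has a live state with probability at least $1-\sum_{j\ge0}e^{-8\cdot2^j}>0.999$. In that case $V^*=1$.

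Consider any interaction that makes at most $n$ transitions at each step. Feed the learner zero rewards throughout. This does not change the probability of a hit, because the two runs agree until the first one.

Let $\mathbb P$ be the resulting joint law of $\kappa$, the labels $x$, and the transcript $\tau$, which includes the learner's randomness. Let $\mathbb P_0$ be the law of $(\kappa,\tau)$ when all transitions are uniform. Under $\mathbb P_0$, the transcript is independent of $\kappa$.

Form a multigraph $G$ with one edge from tail $(h,s)$ to head $(h+1,s')$ for each observed transition under a special action, $1\le h<L$. Components and cycles ignore direction, and parallel edges count as a cycle. For an edge $e$, let $c_e$ count the vertices of its component that lie in the level of its head. Define
$$\mathcal E=\Big\{G\text{ is a forest and }\sum_ec_e\le S/100\Big\}.$$

### A.2 Forests Are Uninformative

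**Lemma 2.** *If $\mathbb P_0(\mathcal E)\ge0.99$, then $\mathbb P(\text{hit})\le0.11+17n/(SA)$.*

*Proof.* Fix $(\kappa,\tau)\in\mathcal E$. For an edge $e=(u,v)$ produced by $\kappa_h^i$, put $p=2^{-h}$ and
$$\psi_e(x)=\frac{\mathbf 1\{x_u=i,\ x_v\ne0\}}{p}+\frac{\mathbf 1\{x_u\ne i,\ x_v=0\}}{1-p}.$$
Both $\{x_u=i\}$ and $\{x_v\neq0\}$ have prior probability $p$. Averaging $\psi_e$ over either endpoint's label therefore gives 1.

Let $Q(x)=\mu(x)\prod_e\psi_e(x)$. Integrate out the leaves of $G$ one at a time, noting that any chosen vertex can be left until last. This shows that $Q$ is a probability distribution in which every vertex has its prior marginal. Distinct components are independent under $Q$.

Let $b_v\in\{\text{live},\text{dead}\}$ be the status of $v$, and let $\mu_v(b)$ be its prior law. For an edge with head $v$, define
$$W_e=\frac{\#\{v'\text{ in the level of }v:\ b_{v'}=b_v\}}{S\,\mu_v(b_v)}.$$
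If $Q(x)>0$, each head lies in the required set, and the transition $e$ has probability $\psi_e/(SW_e)$. Hence
$$\mathbb P(\kappa,\tau,x)=\mathbb P_0(\kappa,\tau)\,Q(x)\prod_eW_e^{-1}.\tag{1}$$

A vertex $v'$ contributes $\sum_bQ(b_{v'}=b_v=b)/\mu_v(b)$ to $S\,\mathbb E_QW_e$. This equals 1 if $v'$ is outside the component of $v$, and it is at most 2 otherwise. Thus
$$\mathbb E_Q\log W_e\le\mathbb E_QW_e-1\le c_e/S.$$

Let $\mathbb P'$ draw $(\kappa,\tau)$ from $\mathbb P_0(\cdot\mid\mathcal E)$ and then draw $x$ from $Q$. By (1),
$$\mathrm{KL}(\mathbb P'\,\|\,\mathbb P)\le\log(1/0.99)+0.01.$$
Pinsker's inequality bounds their total variation distance by $0.11$.

Under $\mathbb P'$, given $(\kappa,\tau)$, each state of level $L$ is live with probability less than $16/S$. The expected number of plays of $\kappa_L^1$ at step $L$ is at most $n/(0.99A)$. So $\mathbb P'(\text{hit})\le17n/(SA)$. ∎

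### A.3 The Learner Rarely Creates a Cycle

**Lemma 3.** *We have $\mathbb P_0(\mathcal E)\ge0.99$ in each of the following cases:*

*(a) $n\le cA\sqrt S/L$, under either form of access;*

*(b) the learner is online, $A\ge CL^3$, and $n\le cS\sqrt{A/L}$.*

*Proof.* All probabilities refer to $\mathbb P_0$. The head of each new edge is uniform in its level, given $\kappa$ and everything observed before it.

**Case (a).** The expected number of edges is at most $2Ln/A$. With probability at least $0.999$, there are at most $m_0=2000Ln/A$. The $j$th edge closes a cycle with probability at most $j/S$, so the first $m_0$ edges contain a cycle with probability at most $m_0^2/S$. With at most $m_0$ edges, $\sum_ec_e\le m_0^2$. Choose $c$ so that $m_0^2\le0.009S$.

**Case (b).** Let $D=\lceil\max\{6n/S,\log_2(1000LS)\}\rceil$. The number of visits to a vertex is $\mathrm{Bin}(n,1/S)$, which exceeds $D$ with probability at most $2^{-D}$. Retain only edges produced during the first $D$ visits to their tails. With probability at least $0.999$, this leaves $G$ unchanged. Let $G_j$ consist of the first $j$ retained edges.

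*A path potential.* Consider simple paths, ignoring edge directions and counting a path and its reverse separately. A single vertex is a trivial path. If a path $\gamma$ has endpoints in levels $h_1,h_2$ and largest level $h_{\max}$, give it weight
$$\omega(\gamma)=(8D)^{2h_{\max}-h_1-h_2}\ge1.$$
This weight is submultiplicative under concatenation, since the joining level is at most the largest level of each part. Let $\Phi_j$ be the total weight of nontrivial paths in $G_j$.

Suppose edge $j$ has tail $u$ in level $h$. For a path $\gamma$ ending at $u$, extending it to level $h+1$ gives weight
$$\omega^+(\gamma)=\begin{cases}\omega(\gamma)/(8D)&\text{if its largest level exceeds }h,\\ 8D\,\omega(\gamma)&\text{if its largest level equals }h.\end{cases}\tag{2}$$
In both cases $\omega^+(\gamma)\ge1$. Let $X_j$ be the sum of $\omega^+(\gamma)$ over paths of $G_{j-1}$ ending at $u$, including the trivial path. It is determined before the head is drawn.

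Every vertex connected to $u$ contributes at least 1 to $X_j$. Therefore
$$\mathbb P_0(\text{edge }j\text{ closes a cycle}\mid\text{past})\le X_j/S.\tag{3}$$
Up to reversal, each new path consists of a path ending at $u$, the new edge, and a path starting at its head. Averaging over the head gives
$$\mathbb E_0[\Phi_j-\Phi_{j-1}\mid\text{past}]\le2X_j(1+\Phi_{j-1}/S).$$
Let $j^*$ be the first index with $\Phi_j>S$, or the number of retained edges if there is no such index. Put $X=\sum_{j\le j^*}X_j$. Summing the last inequality yields
$$\mathbb E_0\Phi_{j^*}\le4\,\mathbb E_0X.\tag{4}$$

*Bounding $X$.* A path in the first case of (2) is nontrivial, and it is extended at most $D$ times. Such paths contribute at most $\Phi_{j^*}/8$ to $X$.

For the second case, fix $h$. List the retained edges between levels $1,\dots,h$ in time order. Take the longest initial segment whose nontrivial paths have total weight at most $S$. Let $\Gamma_h$ be the set of paths in that graph that end in level $h$, including trivial paths. It has three properties:

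- Its total weight is at most $2S$.
- It contains every path contributing to the second case of (2) at level $h$, because $\Phi_{j-1}\le S$ for $j\le j^*$.
- It depends only on $\tau$ and $\kappa_1,\dots,\kappa_{h-1}$.

Given these variables, $\kappa_h$ is still uniform. Each vertex of level $h$ therefore has conditional expected out-degree at most $2D/A$. The expected contribution of level $h$ is at most $8D\cdot2S\cdot2D/A$.

With $\theta=32LD^2/A$, we obtain $\mathbb E_0X\le\mathbb E_0\Phi_{j^*}/8+\theta S$. All these variables are bounded, so (4) gives
$$\mathbb E_0X\le2\theta S,\qquad\mathbb E_0\Phi_{j^*}\le8\theta S.$$

*Conclusion.* By (3) and Markov's inequality, with probability at least $1-802\theta$, the graph $G_{j^*}$ is a forest and $\Phi_{j^*}\le S/100$. In that case it contains all retained edges.

In a forest, a vertex $v$ and an edge $e$ of its component determine a unique path starting at $v$ with last edge $e$. Different pairs give different paths, so $\sum_ec_e\le\Phi_{j^*}$. The hypotheses of (b) ensure $\theta\le10^{-5}$, making the total failure probability at most $0.001+802\theta<0.01$. ∎

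### A.4 Proof of Theorem 1 and Corollary 1

First, a successful learner needs a budget greater than $S/4$. To see this, let step 0 lead to a uniform state, and independently for each state reward one random action from $\{1,2\}$. A learner that sees at most $S/4$ of these states has expected suboptimality at least $3/8$. A successful learner has expected suboptimality at most $0.9/4+0.1<3/8$.

Now run the learner on the construction of A.1, and append one episode that follows its output policy. Let $n$ be its budget plus one. Success implies
$$\mathbb P(\text{hit})\ge0.999\cdot0.9\cdot0.75>0.6.$$
In either case of Lemma 3, Lemma 2 instead gives $\mathbb P(\text{hit})\le0.2$ for small $c$.

The budget is therefore $\Omega(A\sqrt S/L)$ under either form of access. Online, it is also $\Omega(S\sqrt{A/L})$ when $A\ge CL^3$. When $A<CL^3$, the bound $S/4$ is already $\Omega(S\sqrt A/\log^2S)$. This proves Theorem 1.

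For the corollary, take $n=K$, so that one case of Lemma 3 applies. The expected total reward is at most $K\,\mathbb P(\text{hit})\le0.2K$, whereas $K\,\mathbb EV^*\ge0.999K$. ∎

## Appendix B: Omitted Proofs for the Upper Bound

Here "with high probability" means with failure probability at most $\mathrm{poly}(S,A,H,d,\iota)\,e^{-c\iota}$. A large enough constant in $\iota$ makes the total failure probability at most $\delta$.

### B.1 Collecting Samples Online

By Chernoff bounds, line 1 of Algorithm 1 gives, with high probability, $\nu(s)\le2\max\{\hat\nu(s),\eta/S\}$ for all $s$, and $\hat\nu(s)\le2\nu(s)$ on the support of $\rho$. Consequently,
$$\nu(\operatorname{supp}(\rho)^c)\le2\eta,\qquad \max\{\eta/S,\ \nu(s)/2\}\le\rho(s)\le4\nu(s)\ \text{ on }\operatorname{supp}(\rho).\tag{5}$$

**Lemma 4.** *Suppose a batch consists of $n$ independent draws from $\rho$, each requesting $M'$ outcomes of a specified action. Under (5), it is served within $\lceil8M'(2n+S\iota/\eta)\rceil$ episodes with high probability.*

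*Proof.* With high probability, each $s\in\operatorname{supp}(\rho)$ is drawn at most $2n\rho(s)+\iota\le4(2n+S\iota/\eta)\nu(s)$ times. It then needs at most half its expected number of visits. That expectation is at least $2\iota$, so a Chernoff bound finishes the proof. ∎

We may regard the requested outcomes as drawn in advance. They then have the independent laws specified in Algorithm 1, and failure to serve a batch is one more event in the union bound.

### B.2 The Source Phase

**Lemma 5.** *With high probability, $\|\hat T_j-T_j\|_{\rho,q}\le\eta/(60\sqrt m)$ for all $j\in J$, and $\|\hat T_w\|_{\rho,q}^2\le B\|w\|_2^2$ for all $w$.*

*Proof.* Let $q_j=\sum_s\rho(s)T_j(s)$. Chernoff bounds give $q_j\le2\max\{\hat q_j,1/(S+2)\}\le4mq$ coordinatewise. Condition on $q$.

The random matrix $X=e_se_o^\top/\sqrt{\rho(s)q(o)}$ has mean $\operatorname{diag}(\rho)^{1/2}T_j\operatorname{diag}(q)^{-1/2}$. Both $\mathbb EXX^\top$ and $\mathbb EX^\top X$ are diagonal, and (5) gives
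$$\|X\|_{\rm op}\le\sqrt{2S(S+2)/\eta},\quad \|\mathbb EXX^\top\|_{\rm op}\le2(S+2),\quad \|\mathbb EX^\top X\|_{\rm op}\le4mS/\eta.$$

We use the matrix Bernstein inequality [20]. For an $n_1\times n_2$ random matrix of norm at most $b$, with both second-moment norms at most $v$, the average of $N$ independent copies is within $C(\sqrt{v\ell/N}+b\ell/N)$ of its mean with probability at least $1-(n_1+n_2)e^{-\ell}$.

Since the mean has rank at most $3d$, truncation to that rank has Frobenius error at most $2\sqrt{6d}$ times this operator-norm error. The choice of $N$ proves the first claim.

By Jensen's inequality, $\operatorname{diag}(\rho)^{1/2}T_j\operatorname{diag}(q_j)^{-1/2}$, restricted to the support of $q_j$, has operator norm at most 1. Its squared Frobenius norm is therefore at most $3d$. Hence $\|T_j\|_{\rho,q}^2\le12md$ and $\|\hat T_j\|_{\rho,q}^2\le27md$. Cauchy–Schwarz gives the second claim. ∎

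### B.3 The Target Phase

**Lemma 6.** *Given Lemma 5, the following hold with high probability for all $a$ and $w\in\mathcal N$:*

1. *If $\|T_a-\hat T_w\|_{\rho,q}\le\eta/20$, then $(a,w)$ is accepted.*
2. *If $\operatorname{dist}(T_a,\hat T_w)>\eta$, then $(a,w)$ is rejected.*

*Proof.* Fix $(a,w)$ and one trial. Put
$$p_i=T_a(s_i),\qquad \Delta=\frac1R\sum_i\|p_i-\hat T_w(s_i)\|_q^2,\qquad\bar\Delta=\max\{\Delta,\eta^2\}.$$
By Markov's inequality, $R^{-1}\sum_i\|\hat T_w(s_i)\|_q^2\le20B$ with probability at least $0.95$. Condition on states satisfying this bound. Then $R^{-1}\sum_i\|p_i\|_q^2\le2\Delta+40B$, and $\mathbb EZ(w)=\Delta$.

Let $\Sigma_i$ be the covariance of $Y_i/\sqrt q$, and let $v_i=(p_i-\hat T_w(s_i))/\sqrt q$, with coordinatewise division. We have $0\preceq\Sigma_i\preceq\operatorname{diag}(p_i/q)/M$. Since $q\ge1/(2(S+2))$,
$$\sigma^2:=\frac1{R^2}\sum_i\operatorname{tr}\Sigma_i^2\le\frac{2(S+2)}{RM^2}(2\Delta+40B)\le c\,\bar\Delta^2,$$
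where $c$ can be made arbitrarily small through the constant in $R$.

The quadratic noise term and the two linear noise terms in $Z(w)$ are uncorrelated. Also $\|\Sigma_i\|_{\rm op}\le R\sigma$. Therefore
$$\operatorname{Var}Z(w)=\frac1{R^2}\sum_i\big(\operatorname{tr}\Sigma_i^2+2v_i^\top\Sigma_iv_i\big)\le\sigma^2+2\sigma\Delta.$$
Chebyshev's inequality gives $|Z(w)-\Delta|\le\bar\Delta/16$ with conditional probability at least $0.95$.

In case 1, Markov's inequality gives $\Delta\le\eta^2/20$ with probability at least $0.95$. Then $Z(w)\le\eta^2/20+\eta^2/16<\eta^2/8$.

In case 2, we have $R\ge C/\eta^2$ because $M^2\le S$. Hoeffding's inequality gives $R^{-1}\sum_i\min\{1,\|p_i-\hat T_w(s_i)\|_1\}\ge\eta/2$ with probability at least $0.95$. Since $\|\cdot\|_1\le\|\cdot\|_q$, this implies $\Delta\ge\eta^2/4$. Then $Z(w)\ge3\eta^2/16>\eta^2/8$.

Each trial is thus correct with probability at least $0.85$. Since $\log|\mathcal N|\le m\iota$, the majority of $\lceil Cm\iota\rceil$ trials is correct for all pairs with high probability. ∎

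**Lemma 7.** *With high probability, the output of Algorithm 1 satisfies $\mathbb E_{s\sim\nu}\,g_h(s)\le52d\eta$, where*
$$g_h(s)=\max_a\Big(\tfrac12\|\tilde P_h(\cdot|s,a)-P_h(\cdot|s,a)\|_1+|\tilde r_h(s,a)-r_h(s,a)|\Big)\in[0,2].$$
*Its cost is $\tilde O(d^5\eta^{-4}(SA/M+SM))$ online episodes, or $\tilde O(d^5\eta^{-4}(SA/M+HS))$ generative queries.*

*Proof.* Apply Lemma 1 to the matrices $T_j$, $j\in J$, with the Frobenius inner product and $\lambda=\eta^2/(7200(S+2))$.

Suppose $T_a$ satisfies the first alternative. Its residual has $(\rho,q)$-norm at most $\sqrt{2(S+2)\lambda}=\eta/60$. By Lemma 5, replacing the sources by their estimates adds at most $\eta/60$. Rounding the coefficients to $\mathcal N$ adds at most $\eta/60$ more. By Lemma 6, action $a$ has an accepted coefficient vector.

Every action added to $J$ therefore doubles the determinant. Since $\|T_a\|_F^2\le S$ and $3d\log_2(1+mS/\lambda)<m-1$, the loop ends with $|J|\le m$.

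By Lemma 6, the true model is feasible in line 5. Thus $\operatorname{dist}(\tilde T_a,T_a)\le2\eta$ for every $a$. Two probability vectors are within $\ell_1$ distance 2, so
$$\mathbb E_{s\sim\rho}\|\tilde T_a(s)-T_a(s)\|_1\le4\eta.$$

The differences $\tilde T_a-T_a$ span a space of dimension at most $6d$. Let $I$ index a barycentric spanner of them. Then
$$g_h(s)=\max_a\|\tilde T_a(s)-T_a(s)\|_1\le\sum_{a\in I}\|\tilde T_a(s)-T_a(s)\|_1.$$
Hence $\mathbb E_\rho g_h\le24d\eta$. By (5), $\mathbb E_\nu g_h\le4\eta+48d\eta\le52d\eta$.

There are at most $m$ rounds. Each requests at most $2mN$ source outcomes and $2MRA\lceil Cm\iota\rceil$ target outcomes. Lemma 4 gives the online cost. A generative model serves the requests directly and simulates each episode of line 1 with at most $H$ queries. ∎

### B.4 Proof of Theorem 2

At each step, the state distributions of an MDP satisfying Assumption 1 span a space of dimension at most $d$. This holds for both the true and the estimated MDPs. In particular, every list $\Pi_t$ has at most $n_0$ policies. Work on the event that Lemma 7 holds in every call, so that in round $t$,
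$$\sum_{\pi\in\Pi_t}\langle\nu_h^\pi,g_h\rangle\le n_0\zeta\qquad\text{for all }h.\tag{6}$$

For each $h$, apply Lemma 1 to the true distributions $\{\nu_h^\pi:\pi\in\Pi_t\}$ with $\lambda=\zeta^2/(4S)$. The determinants can double at most $dH\log_2(1+n_0/\lambda)<t_{\max}$ times in total. Hence there is a round $t$ in which every newly added policy satisfies the first alternative at every step. Fix this round.

The coefficients have magnitude at most 1, and $0\le g_h\le2$. By (6), each new policy satisfies
$$\langle\nu_h^\pi,g_h\rangle\le n_0\zeta+2\sqrt{S\lambda}\le2n_0\zeta=:\xi\qquad\text{for all }h.$$
The recursion
$$\|\tilde\nu_{h+1}^\pi-\nu_{h+1}^\pi\|_1\le\|\tilde\nu_h^\pi-\nu_h^\pi\|_1+2\langle\nu_h^\pi,g_h\rangle$$
gives $\|\tilde\nu_h^\pi-\nu_h^\pi\|_1\le2H\xi$. Hence $\langle\tilde\nu_h^\pi,g_h\rangle\le5H\xi$ for each new policy.

The new policies contain a spanner of the estimated distributions at every step. So $\langle\tilde\nu_h^\pi,g_h\rangle\le5dH\xi$ for *every* deterministic policy. Telescoping the Bellman equations along the estimated MDP gives
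$$|V^\pi-\tilde V^\pi|\le H\sum_h\langle\tilde\nu_h^\pi,g_h\rangle\le5dH^3\xi=\epsilon/4.$$
Thus $\hat\pi_t$ is $\epsilon/2$-optimal. With high probability, the final evaluation estimates every candidate's value to within $\epsilon/4$, so the returned policy is $\epsilon$-optimal.

Algorithm 1 is called $Ht_{\max}$ times, with $1/\eta=\tilde O(d^4H^5/\epsilon)$. Online, our choice of $M$ gives $SA/M+SM=O(S\sqrt A+A\sqrt S)$. With a generative model, it gives $SA/M=O(A\sqrt S)$. Lemma 7 now yields both sample complexity bounds. ∎
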